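# First Hitting Points of the Brownian Sheet and a Log-Star Law for Reaching Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agram, Øksendal, Proske and Tymoshenko optimize discounted rewards of the real two parameter Brownian sheet $B$ over *first hitting points*. These are stopping points $\tau$ such that $B$ takes a given value $y$ at $\tau$ and nowhere else in the rectangle $[0,\tau]$. We determine to what extent such points exist.

In the first part we show that, for $y\neq0$, the supremum over all stopping points of the probability of being a first hitting point is a constant $p^*$ with $0<p^*<1$. Thus no stopping point has the property almost surely, but one can be constructed that has it with positive probability.

In the second part we consider adapted increasing paths with $k$ horizontal and vertical legs. We find the order of the best probability of reaching the value $1-\varepsilon$ while the sheet stays at most $1$ on the whole rectangle. It is $\varepsilon$ for $k=1$. Uniformly in $k\ge2$ it is
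$$L_{2k-2}(1/\varepsilon)^{-1/2},$$
where $L_m$ is the $m$-fold iterate of $\max(1,\log)$. Hence $\frac12\log^*(1/\varepsilon)+O(1)$ legs are necessary and sufficient for a fixed small probability of success.

As an application, first hitting points are strictly suboptimal for discounted linear and power rewards, even if they are allowed to be infinite. This gives a negative answer to a question of those authors, for their definition of first hitting.

## 1 Introduction

Explicit solutions of one parameter stopping problems are usually first passage times. For the Brownian sheet there are several ways to say that a level is reached for the first time, because the parameter set is only partially ordered.

Optimal stopping in the plane was developed by Krengel and Sucheston [8], Mandelbaum and Vanderbei [9], Walsh [15], and Mazziotto and Szpirglas [10]. Dalang [3] and Nualart [12] proved general existence theorems for optimal stopping points. These theorems do not describe the optimal point as a first passage.

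Agram, Øksendal, Proske and Tymoshenko [2, Definition 4.3] recently proposed the order-theoretic notion. A stopping point $\tau$ belongs to their class $\mathcal T_y$ if, almost surely,
$$B(\tau)=y\qquad\text{and}\qquad B(z)\ne y\quad\text{for all }z\le\tau,\ z\neq\tau. \tag{1.1}$$
Their explicit results [2, Theorems 4.7 and 5.3] optimize over these classes, whose non-emptiness is assumed. They ask whether such points are optimal among all stopping points [2, Remark 4.12].

Points satisfying (1.1) exist on almost every sample path, since a nonempty closed subset of $\mathbb R_+^2$ has minimal elements. The difficulty is to find one without looking ahead.

**Main contributions.**

**(I) The extent to which first hitting points exist.** For $y\ne0$, the supremum $p^*$ of the probability of (1.1) over all stopping points satisfies $0<p^*<1$ (Theorem 4.2). In particular $\mathcal T_y$ is empty. The lower bound comes from a stopping point that is the limit of an infinite staircase.

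**(II) The number of turns.** Let $p_k(\varepsilon)$ be the best probability that an adapted staircase with $k$ legs ends at a point $z$ with $B(z)\ge1-\varepsilon$ and $\max_{[0,z]}B\le1$. Theorem 5.2 determines $p_k(\varepsilon)$ up to absolute constants. As $\varepsilon\to0$,
$$p_1(\varepsilon)\asymp\varepsilon,\qquad p_2(\varepsilon)\asymp\frac1{\sqrt{\log\log(1/\varepsilon)}},\qquad p_3(\varepsilon)\asymp\frac1{\sqrt{\log\log\log\log(1/\varepsilon)}},$$
and each further leg adds two logarithms. So the infinitely many turns in (I) cannot be avoided.

**(III) Suboptimality.** Suppose that (1.1) is required only when $\tau$ is finite, and that nothing is earned otherwise. For a class of rewards that includes $(y^+)^n$, the resulting discounted value is positive but strictly smaller than the value over all stopping points (Theorem 6.1).

We do not determine the numerical value of $p^*$.

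The closest work on the geometry involved is by Dalang and Walsh [5]. They describe the sheet near the first hit of a level along a fixed line or smooth monotone curve, by means of a Bessel process in one direction and a Brownian motion in the other. In [6] they explore excursions of additive Brownian motion by alternating horizontal and vertical moves, and Dalang and Mountford [4] carry that algorithm over to the sheet. Both the local picture and the alternation appear below. Here, however, the path must be increasing and adapted, and the constraint concerns the whole rectangle. Additive Brownian motion gives a different answer to this problem (Remark 5.6).

The sharp rate depends on turning at exceptional times, at which the recent past lies below a square root profile. The existence of such times is a theorem of Davis [7]. To our knowledge, (I)–(III) are new.

**Organization of the paper.** Section 2 contains the one parameter estimates. Section 3 introduces staircases and controls the edge of a stopped rectangle. Sections 4, 5 and 6 prove (I), (II) and (III).

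Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The absolute constant $g_*>0$ is taken small enough for the finitely many requirements below. The letter $Z$ denotes a standard normal variable.

## 2 Two estimates for one parameter Brownian motion

Let $w$ be a standard Brownian motion and $T_a$ its first passage time at $a>0$. Then $T_a$ has the law of $a^2/Z^2$, so
$$\mathbb P(T_a>s)\le a/\sqrt s. \tag{2.1}$$

Let $X^r$ be a three dimensional Bessel process started at $r$. We use the following classical facts; see [11, 14].

* **(B1)** Almost surely $\inf_{0<v\le2}v^{-2/3}X^0_v>0$. This follows from the Dvoretzky–Erdős test and time inversion.
* **(B2)** The process $(a-w(T_a-v))_{v\le T_a}$ has the law of $X^0$ run until its last visit to $a$ (Williams).
* **(B3)** For $r>0$ and a measurable set $A$ of positive paths on $[0,1]$, we have $\mathbb P(r-w\in A)=r\,\mathbb E[\mathbf 1_A(X^r)/X^r_1]$. When driven by the same noise, the Bessel processes satisfy $X^0\le X^r\le X^0+r$.

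### 2.1 A bridge below a curved barrier

**Lemma 2.1.** *Let $\beta$ be a standard Brownian bridge. There is $\delta_0>0$ such that, for $0<r\le1/16$,*
$$\mathbb P\big(\beta(u)\le r+u/8-\delta_0u^{2/3}\text{ for all }u\in[0,1]\big)\ge cr.$$

*Proof.* Write $\beta(u)=w(u)-uw(1)$ and $Y=r-w$. Then $\beta(u)\le r-Y(u)+uY(1)$. It therefore suffices that $Y(1)\le1/8$ and $Y(u)\ge\delta_0u^{2/3}$ on $[0,1]$. By (B3), this has probability at least
$$8r\,\mathbb P\big(X_1^0\le1/16,\ X^0_u\ge\delta_0u^{2/3}\text{ on }[0,1]\big).$$
By (B1), the last probability is positive for small $\delta_0$. ∎

### 2.2 A stopping time with a steep past

Davis [7] proved that, almost surely,
$$\sup_{t}\ \liminf_{v\downarrow0}\frac{w(t+v)-w(t)}{\sqrt v}=1. \tag{2.2}$$
After time reversal, the exceptional times in (2.2) can be recognized when they occur. Put
$$\psi_g(v)=\tfrac12\min\big(\sqrt v,\ g^{9/8}\big).$$

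**Lemma 2.2.** *Let $0<g\le g_*$ and $d\ge\sqrt g$. There is a stopping time $S=S(d,g)$, measurable in $d$, with*
$$T_{d-2g}\le S\le T_{d-g},\qquad d-2g\le w(S)\le d-g,$$
*such that, with probability at least $1-2g^{1/4}$,*
$$w(S)-w(S-v)\ge\psi_g(v)\qquad\text{for }0\le v\le S, \tag{2.3}$$
$$w(S-v)\le d-\sqrt g\qquad\text{for }\sqrt g\le v\le S. \tag{2.4}$$

*Proof.* Let $S'$ be the first zero in $[T_{d-2g},\infty)$ of the continuous adapted process
$$s\mapsto\min_{0\le v\le s}\big[w(s)-w(s-v)-\psi_g(v)\big],$$
and let $S=S'\wedge T_{d-g}$. Then $w(S)=\max_{[0,S]}w$, which gives the bounds on $w(S)$. Moreover, (2.3) holds whenever $S'\le T_{d-g}$.

Call $s>0$ *steep* if $w(s)-w(s-v)\ge\frac12\sqrt v$ for all $v\in[0,s]$. Apply (2.2) to $w$ reversed on a long interval. With positive probability there is an $s>0$ for which this inequality holds for all small $v$. Hence, for some rational $q$, the Brownian motion $w(q+\cdot)-w(q)$ has a steep time with positive probability. The same is then true of $w$.

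By scaling, the probability $\pi_0$ that there is a steep time $s$ with $w(s)\in[\eta/2,\eta]$ does not depend on $\eta>0$. A union over dyadic $\eta$ shows that $\pi_0>0$. Such a time satisfies $s\le T_\eta$.

Take $\eta=g^{9/8}$, $m=\lfloor g^{-1/8}\rfloor$ and $a_i=d-2g+i\eta$. The pieces of $w$ between $T_{a_i}$ and $T_{a_{i+1}}$, for $0\le i<m$, are independent. Except on an event of probability $(1-\pi_0)^m\le g^{1/4}$, one of these pieces, shifted to start at the origin, has a steep time $s$ of height in $[\eta/2,\eta]$.

Look back from time $T_{a_i}+s$. The increment over a lag $v\le s$ is at least $\frac12\sqrt v$. Over a longer lag it is at least $\eta/2$, because $w\le a_i$ before $T_{a_i}$. Thus $S'\le T_{a_i}+s\le T_{d-g}$.

Finally, (2.4) holds if $T_d-T_{d-\sqrt g}\le\sqrt g$. By (2.1), this fails with probability at most $g^{1/4}$. ∎

## 3 Stopping points and staircases

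Let $B$ be a standard real Brownian sheet on $\mathbb R_+^2$, with its completed natural filtration $(\mathcal F_z)$. For $z=(t,x)$ and $u\in[0,1]$ write
$$|z|=tx,\qquad R_z=[0,t]\times[0,x],\qquad M(z)=\max_{R_z}B,$$
$$D_z(u)=B(t,x)-B((1-u)t,x).$$
Thus $D_z$ measures how far the top edge of $R_z$ lies below the corner value. The reflection inequality $\mathbb P(M(z)>r)\le4\,\mathbb P(B(z)>r)$, see [13], gives
$$\mathbb P\big(\max_{R_z}|B|>r\big)\le4e^{-r^2/(2|z|)}. \tag{3.1}$$

A *stopping point* is a random element $\tau$ of $[0,\infty]^2$ with $\{\tau\le z\}\in\mathcal F_z$ for all $z$. It is *finite* when both coordinates are finite. The $\sigma$-algebra $\mathcal F_\tau$ consists of the events $A$ with $A\cap\{\tau\le z\}\in\mathcal F_z$ for all $z$.

Let $\sigma=(t,x)$ be a finite stopping point with $|\sigma|>0$. Then $x$ is a stopping time of $(\mathcal F_{\infty,a})_{a\ge0}$, and $\mathcal F_\sigma\subset\mathcal F_{\infty,x}$. By the strong Markov property in the second coordinate and scaling,
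$$W(s,u)=D_{(t,x+s/t)}(u)-D_\sigma(u),\qquad s\ge0,\ 0\le u\le1,$$
is a standard Brownian sheet independent of $\mathcal F_\sigma$. With $w(s)=W(s,1)$,
$$B\big((1-u)t,\ x+s/t\big)=B(\sigma)+w(s)-D_\sigma(u)-W(s,u). \tag{3.2}$$
If $S$ is a stopping time of the filtration generated by $\mathcal F_\sigma$ and $W$, then $(t,x+S/t)$ is a stopping point. Each such statement has a *transposed* version, with the coordinates exchanged.

### 3.1 Staircases

**Definition 3.1.** A *staircase with $k$ legs* is a sequence of finite stopping points $z_0\le z_1\le\dots\le z_k$ such that:

* $z_0=(0,x_0)$ is deterministic, $x_0>0$, and $z_1\ne z_0$;
* the segment from $z_{j-1}$ to $z_j$ is horizontal for odd $j$ and vertical for even $j$.

Legs after the first may have length zero.

Since $B(at,x/a)$ is again a Brownian sheet, we may take $x_0=1$ when convenient. The next two lemmas belong to the classical theory of tactics and optional increasing paths [8, 9, 15]. We include proofs of the forms we need.

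Prolong a staircase by a half-line, horizontal if $k$ is odd and vertical if $k$ is even. Let $\gamma(a)$ be the point of the prolonged path with $|\gamma(a)|=a$.

**Lemma 3.2.** *Each $\gamma(a)$ is a stopping point, and $a\mapsto B(\gamma(a))$ is a standard Brownian motion. In particular,*
$$\mathbb P\big(M(z_k)\le1,\ |z_k|>a\big)\le a^{-1/2}. \tag{3.3}$$

*Proof.* The case $k=1$ is clear. The path for $k+1$ legs arises from the path for $k$ legs by turning at $z_k$ instead of going straight. In both cases, $B\circ\gamma$ consists of the same $\mathcal F_{z_k}$-measurable piece followed by an independent Brownian motion. So its law is unchanged.

Turning alters the event $\{\gamma(a)\le z\}$ only on $\{|z_k|<a,\ z_k\le z\}$, where $\gamma(a)$ is a function of $z_k$. So the event remains in $\mathcal F_z$. Inequality (3.3) follows from (2.1). ∎

**Lemma 3.3.** *For every stopping point $\tau$ there are staircases whose endpoints $\tau^n\le(n,n)$ take finitely many values and converge to $\tau$ almost surely on $\{\tau\text{ finite}\}$.*

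*Proof.* Let $\delta=2^{-n}$. If $\tau\le(n,n)$, define $\tau^n$ by rounding each coordinate up to a positive multiple of $\delta$. Otherwise put $\tau^n=(n,n)$. This is a stopping point.

Start with the step from $(0,\delta)$ to $(\delta,\delta)$. Suppose that we have reached a lattice valued stopping point $\sigma\le\tau^n$. For a lattice point $z=(t,x)$, let $A=\{\sigma=z,\ \tau^n\ne z\}\in\mathcal F_z$. The events
$$A_1=A\cap\{\tau_1^n\le t\}\in\mathcal F_{t,\infty},\qquad A_2=A\cap\{\tau^n_2\le x\}\in\mathcal F_{\infty,x}$$
are disjoint and conditionally independent given $\mathcal F_z$. Hence
$$\mathbb P(A_1\mid\mathcal F_z)\,\mathbb P(A_2\mid\mathcal F_z)=0.$$
On $A$, take one lattice step to the right if the first factor vanishes, and one step up otherwise. The new position is a stopping point and is almost surely at most $\tau^n$.

We reach $\tau^n$ within $2n/\delta$ steps. Each step can be written as two legs, one of length zero. ∎

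### 3.2 The edge of a stopped rectangle

A stopping point can select an atypical edge. The next proposition limits this: on most of the scales $u=4^{-i}$, the edge $D_\sigma(u)$ is at most of order $\sqrt{u(1+|\sigma|)}$. A bound on $|\sigma|$ does not confine $\sigma$ to a compact set, so the proof has to use adaptedness.

Put $V_n(z)=\big(2^iD_z(4^{-i})\big)_{1\le i\le n}$, and let $\|\cdot\|$ be the Euclidean norm.

**Proposition 3.4.** *There is an absolute constant $K$ such that, for every $n\ge1$ and every finite stopping point $\sigma$ with $0<|\sigma|\le2^n$,*
$$\mathbb P\Big(\|V_n(\sigma)\|>K\sqrt{n(1+|\sigma|)}\Big)\le Ce^{-n}.$$

*Proof.* For $l,m\in\mathbb Z$, let $Q_{l,m}=(2^l,2^{l+1}]\times(2^m,2^{m+1}]$ and
$$Y_{l,m}=2^{-(l+m)/2}\sup_{(t,x)\in Q_{l,m}}\|V_n(t,x)-V_n(t,2^m)\|.$$
These variables all have the law of $Y_{0,0}$. The latter is the supremum of the Gaussian process $\langle e,V_n(t,x)-V_n(t,1)\rangle$ over unit vectors $e$ and $(t,x)\in Q_{0,0}$.

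The vector $V_n(t,x)-V_n(t,1)$ has covariance matrix $t(x-1)(2^{-|i-j|})_{i,j}$, whose norm is at most $6$. Its increment between points $z$ and $z'$ has mean square norm at most $C4^n\|z-z'\|$. In the canonical metric, the index set therefore has bounded diameter and is covered by $(C/r)^n(C2^n/r)^4$ balls of radius $r$. Dudley's entropy bound gives $\mathbb EY_{0,0}\le C\sqrt n$. By the Borell–TIS inequality (see [1] for both results), there is an absolute $K_1$ with
$$\mathbb P(Y_{l,m}>K_1\sqrt n+r)\le e^{-2n-r^2/12},\qquad r\ge0.$$

Call $(l,m)$ *bad* if $Y_{l,m}>K_1\sqrt n+(l+m)^-$, where $r^-=\max(-r,0)$. This event depends only on the white noise in the quadrant $(2^{l-1},\infty)\times(2^m,\infty)$. The event
$$A_{l,m}=\{\sigma_1>2^{l-1},\ \sigma_2>2^m\}$$
depends only on the noise outside that quadrant. So the two events are independent.

Since $|\sigma|\le2^n$, at most $(n+1-r)^+$ of the events $A_{l,m}$ with $l+m=r$ occur simultaneously. The probability that $A_{l,m}$ occurs for some bad pair is therefore at most
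$$\sum_{r\le n}(n+1-r)\,e^{-2n-(r^-)^2/12}\le Ce^{-n}.$$

Outside this event, let $\sigma\in Q_{l,m_0}$. Then $A_{l,m}$ occurs for every $m\le m_0$. Telescoping in the second coordinate gives
$$\|V_n(\sigma)\|\le\sum_{r\le l+m_0}2^{r/2}\big(K_1\sqrt n+r^-\big)\le C\sqrt{n|\sigma|}+C.\qquad∎$$

## 4 The first problem: existence of first hitting points

Let $H_y(\tau)$ be the event that $\tau$ is finite and satisfies (1.1).

**Problem 4.1.** For $y\neq0$, how large is $p^*=\sup_\tau\mathbb P(H_y(\tau))$, where the supremum runs over all stopping points?

By scaling and symmetry, $p^*$ does not depend on $y\ne0$.

**Theorem 4.2.** *We have $0<p^*<1$. In particular, $\mathcal T_y=\emptyset$ for every $y\ne0$.*

We first prove the obstruction and then give the construction.

### 4.1 An obstruction for all stopping points

**Proposition 4.3.** *There is $c_0>0$ such that every stopping point $\tau$ satisfies*
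$$\mathbb P\big(\tau\text{ finite},\ |B(\tau)|>1/2,\ M(\tau)<2\big)\le1-c_0.$$

*Proof.* The inequalities in the event are strict, and $B$ and $M$ are continuous. By Lemma 3.3 and Fatou's lemma, we may assume that $\tau$ is the endpoint of a staircase.

Let $\sigma=\gamma(1)=(t,x)$. By Lemma 3.2, the event $\{\max_{a\le1}|B(\gamma(a))|<1/4\}$ has a probability $2c_1>0$ that does not depend on the staircase. Apply Proposition 3.4 and its transpose with a large fixed $n$. We obtain an absolute constant $K_0$ such that
$$A=\Big\{\max_{a\le1}|B(\gamma(a))|<\tfrac14,\quad B(\tfrac34t,x)\ge-K_0,\quad B(t,\tfrac34x)\ge-K_0\Big\}\in\mathcal F_\sigma$$
has probability at least $c_1$.

For $a,b\in[0,2]$, put
$$U(a,b)=B(at,bx)-B\big((a\wedge1)t,(b\wedge1)x\big).$$
Use the strong Markov property horizontally at $\sigma$ and then vertically at $(2t,x)$. It shows that $U$ is independent of $\mathcal F_\sigma$ and has the law of $B(a,b)-B(a\wedge1,b\wedge1)$. Consider
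$$A'=\big\{|U|<\tfrac14\text{ on }[1,2]^2,\quad U(2,\tfrac34)>K_0+2,\quad U(\tfrac34,2)>K_0+2\big\}.$$
This event has a fixed probability $c_2>0$. Indeed, the sheet has full support among continuous functions vanishing on the axes. One such function vanishes on $[0,1]^2\cup[1,2]^2$ and equals $K_0+3$ at the two points in question.

The points $\tau$ and $\sigma$ lie on the same increasing path. On $A\cap A'$, if $\tau\le\sigma$ or $\sigma\le\tau\le2\sigma$, then $|B(\tau)|<1/2$. In the remaining case, $R_\tau$ contains $(2t,\frac34x)$ or $(\frac34t,2x)$, and so $M(\tau)>2$. Take $c_0=c_1c_2$. ∎

**Remark 4.4.** After scaling, the proposition also excludes almost sure first exit points from an interval $(-R,R)$, in the rectangle sense. Compare [2, Remark 4.4].

### 4.2 The first leg

**Definition 4.5.** A point $z=(t,x)$ is *$g$-ready for a vertical leg* if

* **(R1)** $|z|\ge1$, $\ 1-2g\le B(z)\le1-g$, and $M(z)\le1-g/2$;
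* **(R2)** $D_z(u)\ge\psi_g(u)$ for $0\le u\le1$;
* **(R3)** $B((1-u)t,x)\le1-\sqrt g$ for $\sqrt g\le u\le1$.

It is *$g$-ready for a horizontal leg* if the transposed conditions hold.

**Lemma 4.6.** *For $0<g\le g_*$ there is a staircase with one leg whose endpoint is $g$-ready for a vertical leg with probability at least $cg$.*

*Proof.* Let $w(s)=B(s,1)$, let $S=S(1,g)$ be as in Lemma 2.2, and put $z_1=(S,1)$. Let $A$ be the event that (2.3) and (2.4) hold, that $1\le T_{1/2}\le T_1\le2$, and that
$$w(T_{1-g}-v)\le1-g-\delta v^{2/3}\qquad\text{for }0\le v\le T_{1-g}.$$
By Lemma 2.2, (B1) and (B2), we can fix $\delta\le\min(\delta_0,1/4)$ so that $\mathbb P(A)\ge c$ for all $g\le g_*$.

On $A$ we have $1\le S\le2$, and all the conditions of readiness hold except possibly the bound on $M$. Since $S\le T_{1-g}$, we also have
$$w((1-v)S)\le1-g-\delta v^{2/3},\qquad0\le v\le1. \tag{4.1}$$

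The field $b(s,a)=B(s,a)-aw(s)$, $0\le a\le1$, is independent of $w$. For $u,v\in[0,1]$ put
$$\beta(u)=S^{-1/2}b(S,1-u),\qquad\Pi(v,u)=S^{-1/2}b((1-v)S,1-u)-(1-v)\beta(u).$$
Given $w$, these are independent. The first is a standard bridge, and the second is a centered Gaussian field with covariance $(v\wedge v'-vv')(u\wedge u'-uu')$. By construction,
$$B((1-v)S,1-u)=(1-u)w((1-v)S)+\sqrt S\,(1-v)\beta(u)+\sqrt S\,\Pi(v,u). \tag{4.2}$$

The field $\Pi$ has the law of $B(v,u)-vB(1,u)-uB(v,1)+uvB(1,1)$. By (3.1) on dyadic rectangles and the Borel–Cantelli lemma, $\Pi(v,u)=O((uv)^{2/5})$ almost surely. Hence $\Pi(v,u)/(uv)^{1/3}$, extended by zero on the axes, is a centered Gaussian element of $C([0,1]^2)$. Its law charges every ball about the origin.

Combine this with Lemma 2.1 for $r=g/4$. On $A$, with conditional probability at least $cg$ given $w$, we have for all $u,v$
$$\sqrt S\,\beta(u)\le g/2+u/4-\delta u^{2/3},\qquad\sqrt S\,\Pi(v,u)\le\delta(uv)^{1/3}.$$
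By (4.1), the first term in (4.2) is at most $1-g-\delta v^{2/3}-u/2$. Thus (4.2) is at most
$$1-g/2-\delta\big[v^{2/3}+(1-v)u^{2/3}-(uv)^{1/3}\big].$$
The bracket is nonnegative, because $v^{2/3}+(1-v)u^{2/3}\ge\max(u,v)^{2/3}$. So $M(z_1)\le1-g/2$. ∎

### 4.3 The subsequent legs

One further leg can make the distance to the level doubly exponentially smaller.

**Lemma 4.7.** *Suppose that*
$$0<g\le g_*,\qquad64\le\theta\le g^{-1/8},\qquad0<g'\le g^3,\qquad\log\log\frac1{g'}\le\frac1{64\,\theta g^2}.$$
*Let $\sigma=(t,x)$ be a finite stopping point with $|\sigma|>0$. There is a finite stopping point $\sigma'=(t,x')\ge\sigma$ with the following property. On the event that $\sigma$ is $g$-ready for a vertical leg, with conditional probability at least $1-3/\sqrt\theta$ given $\mathcal F_\sigma$:*

1. *$\sigma'$ is $g'$-ready for a horizontal leg;*
2. *$|\sigma'|-|\sigma|\le g$;*
3. *$|B(s,a)-B(s,x)|\le\sqrt g/2$ for all $s\le t$ and $x\le a\le x'$.*

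*Proof.* If $\sigma$ is not ready, put $\sigma'=\sigma$. Otherwise let $W$ and $w$ be as in (3.2), and let $d=1-B(\sigma)\in[g,2g]$. Since $d\ge\sqrt{g'}$, we may take $S=S(d,g')$ from Lemma 2.2. Put $x'=x+S/t$.

Set
$$J=\lceil\log_2(1/g')\rceil,\qquad W^*(u)=\max\{|W(s,u')|:s\le\theta g^2,\ u'\le u\}.$$
We require the following events. The bounds come from (2.1), Lemma 2.2 and (3.1).

| Event | Probability of failure is at most |
|---|---|
| $T_d\le\theta g^2$ | $2/\sqrt\theta$ |
| (2.3) and (2.4) hold with $g'$ | $2g^{3/4}$ |
| $W^*(4^{-i})\le2^{-i-2}$ for $0\le i\le J$ | $4(J+1)e^{-1/(32\theta g^2)}\le Ce^{-1/(64\theta g^2)}$ |
| $W^*(\sqrt g)\le\frac12g^{9/8}$ | $4e^{-1/(8\theta g^{1/4})}$ |
| $W^*(1)\le\sqrt g/4$ | $4e^{-1/(32\theta g)}$ |

As $\theta\le g^{-1/8}$, the last four bounds sum to at most $g^{1/16}\le1/\sqrt\theta$ for small $g_*$.

Assume that all five events occur. Then $S\le\theta g^2\le g$, which is assertion 2. By (3.2), the difference in assertion 3 is at most $2W^*(1)\le\sqrt g/2$. It remains to check readiness.

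*Condition (R1).* The third event gives $W^*(u)\le\frac12\sqrt u+g'/2$ for all $u$. Together with the fourth event and (R2) at $\sigma$, this yields
$$W^*(u)\le\psi_g(u)+g'/2\le D_\sigma(u)+g'/2\qquad\text{for }u\le\sqrt g.$$
For $s\le S$ we have $B(\sigma)+w(s)\le1-g'$. So (3.2) is at most $1-g'/2$ when $u\le\sqrt g$. When $u\ge\sqrt g$, it is at most $1-\sqrt g/2$, by (R3) at $\sigma$ and assertion 3. Since also $M(\sigma)\le1-g/2$, we get $M(\sigma')\le1-g'/2$. The bounds on $B(\sigma')$ come from Lemma 2.2.

*Transposed conditions (R2) and (R3).* Consider the point $\zeta=(t,(1-u)x')$, and put $v=u|\sigma'|\ge u$.

If $v\le S$, then $B(\zeta)=B(\sigma)+w(S-v)$. Both conditions then follow from (2.3) and (2.4).

If $v>S$, then $\zeta\in R_\sigma$, so $B(\zeta)\le1-g/2$. Both conditions then follow from $g/2\ge\sqrt{g'}$ and $g/2-2g'\ge(g')^{9/8}$. ∎

### 4.4 Completing the proof of Theorem 4.2

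On $H_1(\tau)$ we have $B(\tau)=M(\tau)=1$, by continuity. So Proposition 4.3 gives $p^*\le1-c_0$.

For the lower bound, put $g_1=g_*$ and $g_{j+1}=g_j^3$. Obtain $z_1$ from Lemma 4.6. Obtain $z_{j+1}$ from $z_j$ by Lemma 4.7 or its transpose, with $(g,g',\theta)=(g_j,g_{j+1},g_j^{-1/8})$. The event $A$ that all the conclusions of these lemmas hold satisfies
$$\mathbb P(A)\ge cg_1\prod_{j\ge1}\big(1-3g_j^{1/16}\big)>0.$$

The increasing limit $\tau$ of the points $z_j=(t_j,x_j)$ is a stopping point. On $A$, both coordinates of $z_j$ are at least $1$ and the areas $|z_j|$ are bounded. So $\tau$ is finite, and $B(\tau)=1$.

Let $z=(t,x)\le\tau$ with $t<\tau_1$. Choose an even $j$ with $t\le t_j$. If $x\le x_j$, then $B(z)\le1-g_j/2$. Otherwise, the interval $[x_j,\tau_2)$ is covered by the vertical legs numbered $j+2,j+4,\dots$. Assertion 3 of Lemma 4.7 and continuity give
$$B(z)\le1-\frac{g_j}2+\frac12\sum_{i\ge j+1}\sqrt{g_i}\le1-\frac{g_j}2+g_j^{3/2}<1.$$
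The case $x<\tau_2$ is the same, with $j$ odd. Hence $A\subset H_1(\tau)$, and $p^*>0$. ∎

## 5 The second problem: the number of legs

For a staircase $z_0,\dots,z_k$, let
$$G_k(\varepsilon)=\{B(z_k)\ge1-\varepsilon,\ M(z_k)\le1\}.$$

**Problem 5.1.** Find the order of $p_k(\varepsilon)=\sup\mathbb P(G_k(\varepsilon))$, where the supremum runs over all staircases with $k$ legs.

Let $L_m$ be the $m$-fold iterate of $r\mapsto\max(1,\log r)$, and let $\log^*r=\min\{m:L_m(r)=1\}$.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, for all $0<\varepsilon<1/2$:*

*(i)* $c\varepsilon\le p_1(\varepsilon)\le C\varepsilon$.

*(ii) For every $k\ge2$,*
$$\frac c{\sqrt{L_{2k-2}(1/\varepsilon)}}\le p_k(\varepsilon)\le\frac C{\sqrt{L_{2k-2}(1/\varepsilon)}}.$$

The lower bounds use the construction of Section 4. The upper bounds require two more lemmas.

### 5.1 What a single leg can achieve

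**Lemma 5.3.** *For every staircase and every $r>0$,*
$$\mathbb P\big(M(z_1)\le1,\ 1-B(z_1)\le r\sqrt{1+|z_1|}\big)\le Cr.$$

*Proof.* We may take $x_0=1$ and $r\le1/4$. Let $w(s)=B(s,1)$, and let $S$ be the first time at which $w(s)=1-r\sqrt{1+s}$. On the event in question, $(S,1)\le z_1$. So $B(S,\cdot)\le1$ on $[0,1]$.

Given $w$, the process $B(S,\cdot)$ is a Brownian bridge from $0$ to $w(S)$ with variance parameter $S$. It stays at most $1$ with probability
$$1-e^{-2(1-w(S))/S}\le2r\sqrt{1+S}/S.$$
Since $S\ge1\wedge T_{1/2}$, the right side is at most $2\sqrt2\,r\,(1+1/T_{1/2})$. Finally, $\mathbb E[1/T_{1/2}]=4$. ∎

**Lemma 5.4.** *Let $k\ge2$, $0<\varepsilon\le1/4$ and $n=\lfloor\log_2(1/\varepsilon)\rfloor$. For a staircase with $k$ legs, put*
$$\sigma=z_{k-1},\qquad\Gamma=\frac{(1-\varepsilon-B(\sigma))^+}{\sqrt{1+|\sigma|}}.$$
*Then, for every $A\in\mathcal F_\sigma$,*
$$\mathbb P(G_k(\varepsilon)\cap A)\le Cn^{-c}+C\,\mathbb E\big[e^{-c\Gamma^2\log n}\,\mathbf 1_A\big].$$

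*Proof.* We treat a vertical last leg; the other case is transposed. Use (3.3), and apply Proposition 3.4 to the earlier of the comparable stopping points $\sigma$ and $\gamma(2^n)$. At a cost of $C2^{-n/2}$, we may restrict to the $\mathcal F_\sigma$-event $\|V_n(\sigma)\|\le K\sqrt{n(1+|\sigma|)}$. On this event, with $u_i=4^{-i}$, the set
$$I=\big\{1\le i\le n:\ 2^i|D_\sigma(u_i)|\le2K\sqrt{1+|\sigma|}\big\}$$
has at least $3n/4$ elements.

Condition on $\mathcal F_\sigma$. We may assume that $d=1-\varepsilon-B(\sigma)>0$, since otherwise $\Gamma=0$ and the bound is trivial. In the notation of (3.2), let $S=T_d$ and write $S=d^2/Z^2$. The field $W(s,u)-uw(s)$ is independent of $w$. Hence
$$W(S,u)=ud-\sqrt S\,\beta(u),$$
where $\beta$ is a standard bridge independent of $w$.

On $G_k(\varepsilon)$, the last leg passes through the point corresponding to $s=S$. So (3.2) is at most $1$ there, that is,
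$$\sqrt S\,\beta(u)\le\varepsilon+D_\sigma(u)+ud\qquad\text{for all }u.$$
Put $\xi_i=\beta(u_i)/\sqrt{u_i(1-u_i)}$. Since $2^i\varepsilon\le1$ for $i\le n$, we obtain
$$\max_{i\in I}\xi_i\le\frac{2|Z|}{\sqrt3}\Big(1+\frac{1+2K}\Gamma\Big)\le\frac{C|Z|}{\Gamma\wedge1}. \tag{5.1}$$

The $\xi_i$ are standard normal, and their pairwise correlations are at most $2^{-|i-j|}\le1/2$. By Slepian's inequality [1], we may compare them with $(Z_0+Z_i)/\sqrt2$, where the $Z_i$ are independent standard normal variables. For $\lambda=\frac14\sqrt{\log n}$ this gives
$$\mathbb P\Big(\max_{i\in I}\xi_i\le\lambda\Big)\le\mathbb P(Z_0\le-\lambda)+\mathbb P(Z_1\le3\lambda)^{3n/4}\le n^{-1/32}+e^{-c\sqrt n}.$$
The right side of (5.1) exceeds $\lambda$ with probability at most $e^{-c(\Gamma\wedge1)^2\log n}\le n^{-c}+e^{-c\Gamma^2\log n}$. Add the two bounds and integrate over $A$. ∎

### 5.2 Completing the proof of Theorem 5.2

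Part (i) follows from Lemma 5.3 with $r=\varepsilon$ and Lemma 4.6 with $g=g_*\varepsilon$. For part (ii), write $\Lambda=L_{2k-2}(1/\varepsilon)$.

*Lower bound.* Define
$$g_1=\frac{g_*}{\sqrt\Lambda},\qquad\log\log\frac1{g_2}=\frac1{4096\,g_1^2},\qquad\log\log\frac1{g_{j+1}}=\frac1{g_j}\quad(j\ge2).$$
Use Lemma 4.6 for the first leg. Use Lemma 4.7 with $\theta=64$ for the second leg. For $j\ge2$, use that lemma or its transpose with $\theta=g_j^{-1/8}$ for leg $j+1$. The hypotheses hold for small $g_*$. The point $z_k$ is then $g_k$-ready with probability at least
$$cg_1\cdot\frac58\prod_{j\ge2}\big(1-3g_j^{1/16}\big)\ge\frac c{\sqrt\Lambda}.$$

Let $\exp_m$ be the $m$-fold exponential. For small $g_*$ we have $\log\log(1/g_2)\ge\Lambda+1$. Therefore
$$1/g_k\ge\exp_{2k-2}(\Lambda+1)\ge2\exp_{2k-2}(\Lambda)\ge2/\varepsilon.$$
By (R1), readiness of $z_k$ implies $G_k(\varepsilon)$.

*Upper bound for $k=2$.* Here and below we may assume that $\Lambda$ exceeds a large absolute constant. Take $A=\{M(z_1)\le1\}$ in Lemma 5.4. By Lemma 5.3,
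$$\mathbb P(A,\ \Gamma\le r)\le C(r+\varepsilon).$$
Integration by parts gives $\mathbb E[e^{-c\Gamma^2\log n}\mathbf 1_A]\le C(\log n)^{-1/2}+C\varepsilon$. Hence
$$p_2(\varepsilon)\le C\big(\log\log(1/\varepsilon)\big)^{-1/2}. \tag{5.2}$$

*A recursion for $k\ge3$.* Put $\delta=(\log\log(1/\varepsilon))^{-1/5}$ and
$$A=\{M(z_{k-1})\le1,\ B(z_{k-1})<1-\delta\}.$$
Then $G_k(\varepsilon)\setminus A\subset G_{k-1}(\delta)$. By (3.3), $\mathbb P(A,\ |z_{k-1}|>\delta^{-2})\le\delta$. On the rest of $A$, for small $\varepsilon$, we have $\Gamma\ge\delta^2/2$ and so $\Gamma^2\log n\ge c/\delta$. Lemma 5.4 now gives
$$p_k(\varepsilon)\le p_{k-1}(\delta)+C\delta\qquad\text{for }\varepsilon\le\varepsilon_0, \tag{5.3}$$
where $\varepsilon_0$ and $C$ do not depend on $k$.

*Iteration.* Starting from $\varepsilon_k=\varepsilon$, define
$$\ell_j=\log\log(1/\varepsilon_j),\qquad\varepsilon_{j-1}=\ell_j^{-1/5},\qquad\Lambda_j=L_{2(k-j+1)}(1/\varepsilon).$$
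Since $\Lambda_2=\Lambda$ is large, $\Lambda_{j-1}=\log\log\Lambda_j\ge\Lambda$ for $3\le j\le k$.

We claim that $\ell_j\ge\Lambda_j/2$ for $2\le j\le k$. This holds for $j=k$, where $\ell_k=\Lambda_k$. If it holds for some $j\ge3$, then
$$\ell_{j-1}=\log\log\ell_j-\log5\ge\Lambda_{j-1}-3\ge\Lambda_{j-1}/2.$$
It follows that $\varepsilon_j\le\varepsilon_0$ for $j\ge2$, and that $\varepsilon_j\le\varepsilon_{j-1}/2$ for $j\ge3$. By (5.3) and (5.2),
$$p_k(\varepsilon)\le p_2(\varepsilon_2)+2C\varepsilon_2\le C\ell_2^{-1/2}\le C\Lambda^{-1/2}.\qquad∎$$

**Corollary 5.5.**

*(i) For $y\ne0$, the endpoint of a staircase with finitely many legs satisfies (1.1) with probability zero.*

*(ii) Fix $q\in(0,c]$, with $c$ as in Theorem 5.2. The least $k$ with $p_k(\varepsilon)\ge q$ equals $\frac12\log^*(1/\varepsilon)+O_q(1)$.*

*Proof.* For (i), reduce to $y=1$ and let $\varepsilon\to0$ in Theorem 5.2.

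For (ii), we have $p_k(\varepsilon)\ge c$ as soon as $2k-2\ge\log^*(1/\varepsilon)$. Conversely, since $p_1\le p_2$, suppose that $p_k(\varepsilon)\ge q$ with $k\ge2$. Then $L_{2k-2}(1/\varepsilon)\le(C/q)^2$, and so
$$\log^*(1/\varepsilon)\le2k-2+\log^*\big((C/q)^2\big).\qquad∎$$

**Remark 5.6 (Comparison with additive Brownian motion).** Near a point, the sheet is approximated by $w(t)+w'(x)$, where $w$ and $w'$ are independent Brownian motions [4, 5]. For that field, $(T_{1/2},T'_{1/2})$ is almost surely a first hitting point of level $1$, and it is reached with two legs. Both the bound $p^*<1$ and the need for infinitely many turns are therefore caused by the term $W(s,u)$ in (3.2), which the approximation discards.

## 6 Optimal stopping of the discounted sheet

Since $\mathcal T_y$ is empty, we give first hitting points the more generous meaning described in the Introduction. The event $H_y(\tau)$ belongs to $\mathcal F_\tau$. So any stopping point can be set equal to $(\infty,\infty)$ outside this event, and it then satisfies (1.1) whenever it is finite.

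For a discount rate $\rho>0$ and a reward $h$, define
$$\Phi_{\rm all}=\sup_\tau\mathbb E\big[e^{-\rho|\tau|}h(B(\tau));\ \tau\text{ finite}\big],$$
$$\Phi_{\rm hit}=\sup_{y>0}\ \sup_\tau\mathbb E\big[e^{-\rho|\tau|}h(y);\ H_y(\tau)\big].$$

**Theorem 6.1.** *Let $h:\mathbb R\to[0,\infty)$ be continuous and not identically zero. Assume that $h=0$ on $(-\infty,0]$ and that $h(y)e^{-\sqrt{2\rho}\,y}\to0$ as $y\to\infty$. Then*
$$0<\Phi_{\rm hit}<\Phi_{\rm all}=\max_{y>0}h(y)e^{-\sqrt{2\rho}\,y}.$$

*Proof.* Let $m$ denote the maximum, attained at $\hat y$. The equality follows from the usual exponential martingale argument. Put $\mathcal E(z)=\exp(\sqrt{2\rho}\,B(z)-\rho|z|)$. For the points $\tau^n$ of Lemma 3.3,
$$\mathbb E\,\mathcal E(\tau^n)=\sum_z\mathbb E[\mathcal E(n,n);\ \tau^n=z]=1.$$
Since $e^{-\rho|z|}h(B(z))\le m\,\mathcal E(z)$, Fatou's lemma gives $\Phi_{\rm all}\le m$. Stopping at the first passage of $B(\cdot,1)$ at $\hat y$ attains $m$.

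By Theorem 4.2 at the level $\hat y$, we have $\Phi_{\rm hit}>0$.

For the remaining inequality, let $0<y'<y$. Lemmas 3.2 and 3.3 give
$$\mathbb P\big(\tau\text{ finite},\ B(\tau)>y',\ |\tau|<a\big)\le\mathbb P(T_{y'}\le a).$$
Letting $y'\uparrow y$, we obtain
$$\mathbb P\big(H_y(\tau),\ |\tau|<a\big)\le\min\{p^*,\mathbb P(T_y\le a)\}.$$
Consequently
$$\mathbb E\big[e^{-\rho|\tau|};\ H_y(\tau)\big]\le\varphi(y):=\int_0^\infty\rho e^{-\rho a}\min\{p^*,\mathbb P(T_y\le a)\}\,da.$$
As $p^*<1$, we have $\varphi(y)<\mathbb Ee^{-\rho T_y}=e^{-\sqrt{2\rho}\,y}$ for every $y>0$. The function $h\varphi$ is continuous and tends to zero at $0$ and at $\infty$. It therefore attains its supremum, which is strictly less than $m$. ∎

**Remark 6.2.** The formula $h(y)e^{-\sqrt{2\rho}\,y}$ of [2, Theorem 4.7] and the threshold $(2\rho)^{-1/2}$ for linear rewards are valid when the level is hit along a fixed horizontal line. For the rewards of Theorem 6.1, such a rule is optimal among all stopping points. Requiring that the level be met nowhere else in the rectangle strictly lowers the value.
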